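# The Query Complexity of Tuning the Jump Probability in Hybrid Graph Sampling

Claude

*Autonomous unpublished manuscript*

Abstract—**A hybrid graph sampler mixes random-walk steps with guesses of node IDs, each of which succeeds with probability β. Its asymptotic variance is convex in the jump probability α, but depends on a spectrum that the sampler cannot see. We determine how many queries are needed to tune α. The target is a nodal property with values in [0,1] and variance at least σ², and the objective is its asymptotic variance plus its variance over the nodes. For known β ≤ 1/2, σ² ≤ 1/8 and ε ≤ 1/250, finding an α within a factor 1+ε of optimal takes Θ(1/(β²ε²σ²) + log(1/ε)/(βε²)) queries in the worst case. The upper bound holds on every connected graph, whatever its size and mixing time. The lower bound holds for all adaptive algorithms, on large graphs of bounded degree. A factor of two needs no queries, while any fixed smaller factor needs Ω(1/(β²σ²)) as β → 0. For small ε, tuning from independent pilot runs of preset lengths needs Ω(1/(β²ε³)) queries in the worst case, and is therefore suboptimal.**

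## I. Introduction

Averages over a large network are commonly estimated by crawling or by guessing node IDs. A crawler obtains a sample at every step, but consecutive samples are correlated. A valid guess gives an independent sample, but valid IDs may be rare. A hybrid sampler uses both operations, and its user must decide how often to guess.

Xu, Lee and Eun [1] analyze a hybrid sampler in which every failed guess is charged. They prove that its asymptotic variance is convex in the jump probability α, and conclude that the best α can be found by convex optimization. They also give conditions under which α = 0 or α = 1 is optimal. However, the objective must itself be learned through queries to the network, and they do not bound this cost.

Related studies leave the same question open. The effect of jumps on the relaxation time is analyzed in [2], [3], jump weights are compared by simulation in [4], and a cost-based variance is optimized over skipping policies in [5]. The query lower bounds in [6], [7] concern sampling nodes or estimating averages, and are expressed through the mixing time. Estimating the spectral gap from one trajectory needs a length that grows with the number of states [8]. To our knowledge, neither a graph-independent upper bound nor a lower bound for tuning α was known.

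In this paper, we give bounds that match up to an absolute constant, simultaneously in the ID density, the accuracy and the variance of the property (Theorem 1). The cost is quadratic in the price 1/β of a jump, and contains a logarithmic term that no algorithm can remove. We also show that the natural way to use convexity, feeding pilot runs to an optimizer, has a worse dependence on the accuracy (Proposition 3).

The main tool in the upper bound is an unbiased estimator of the slope of the variance curve. It grows a bundle of walks by repeated doubling and abandons most bundles early, so that a bundle survives with probability exactly equal to its squared sample mean.

Several ingredients are borrowed. Size-biasing a sum through one random summand is used in [9], [10], and doubling in a random direction appears in slice sampling [11]. Our last optimization step is projected stochastic gradient descent [12]. Hiding a small part of the graph is a standard lower-bound device, as in [6]. Our logarithmic lower bound uses rare biased coins of unknown frequency and bias, a setting studied in [13] and related to Levin's work investment strategy [14].

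## II. Preliminaries

### A. Hybrid Sampling

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected undirected graph with $n$ nodes. Inner products, norms and variances of functions on $\mathcal N$ refer to the uniform distribution. The Metropolis-Hastings random walk (MHRW) has $P(i,j)=1/\max\{d(i),d(j)\}$ on edges, where $d(\cdot)$ is the degree, and the remaining mass on the diagonal. The matrix $L=I-P$ is symmetric, with spectrum in $[0,2]$. For a density $\beta\in(0,1]$ of valid IDs, the hybrid sampler of [1] is

$$P_\alpha=(1-\alpha)P+\alpha(1-\beta)I+\frac{\alpha\beta}{n}\mathbf 1\mathbf 1^T .$$

Fix a nonconstant $f:\mathcal N\to[0,1]$ with mean $\bar f$. Let $v(\alpha)$ be the asymptotic variance of the sample mean of $f$ under $P_\alpha$, and let $v^*=\min_\alpha v(\alpha)$.

### B. Spectral Form of the Objective

The spectral measure $\mu_\varphi$ of a function $\varphi$ assigns to each eigenvalue of $L$ the squared norm of the projection of $\varphi$ on its eigenspace. Put $D_\alpha(x)=(1-\alpha)x+\alpha\beta$ and

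$$U_\varphi(\alpha)=\int\frac{d\mu_\varphi}{D_\alpha},\qquad W_\varphi(\alpha)=\beta\int\frac{d\mu_\varphi}{D_\alpha^2}.$$

The function $U_\varphi$ is convex. Since $(1-\alpha)(x-\beta)=D_\alpha(x)-\beta$ and $D_\alpha\ge\alpha\beta$,

$$(1-\alpha)U_\varphi'=U_\varphi-W_\varphi,\qquad 0\le\alpha W_\varphi\le U_\varphi. \tag{1}$$

We will also use the comparison

$$D_{\alpha'}\ge cD_\alpha\quad\text{if }\alpha'\ge c\alpha\text{ and }1-\alpha'\ge c(1-\alpha). \tag{2}$$

Write $U=U_{f-\bar f}$ and $U^*=\min_\alpha U(\alpha)$. Equation (9) of [1] states that $v(\alpha)=2U(\alpha)-\mathrm{Var}(f)$. From $D_\alpha\le2$ and (2),

$$U^*\ge\mathrm{Var}(f)/2,\qquad U(1/2)\le2U^*. \tag{3}$$

## III. Tuning Model

### A. Model Description

A *tuner* is a randomized adaptive algorithm that knows β and outputs some $\hat\alpha\in[0,1]$. It can make two kinds of queries, each of unit cost.

- A *jump query* returns an independent uniform node with probability β, and nothing otherwise.
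- A *crawl query* returns a chosen neighbor of any previously returned node.

Each returned node comes with its value of $f$ and its neighbor list. Thus an MHRW step costs one query, and a uniform node costs $1/\beta$ queries on average.

We call $\hat\alpha$ *ε-optimal* if $U(\hat\alpha)\le(1+\varepsilon)U^*$, or equivalently

$$v(\hat\alpha)\le v^*+\varepsilon\,(v^*+\mathrm{Var}(f)).$$

When $v^*\ge\mathrm{Var}(f)$, that is, when the sampler is no better than independent uniform sampling, this gives $v(\hat\alpha)\le(1+2\varepsilon)v^*$. Conversely, $v(\hat\alpha)\le(1+\varepsilon)v^*$ always implies ε-optimality, so our lower bounds apply to that criterion too.

### B. Query Complexity of Tuning

Let $Q(\beta,\varepsilon,\sigma)$ be the least $q$ for which some tuner, always using at most $q$ queries, is ε-optimal with probability at least $2/3$ on every $(\mathcal G,f)$ with $\mathrm{Var}(f)\ge\sigma^2$. All implied constants in this paper are absolute.

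**Theorem 1:** For $0<\beta\le1/2$, $0<\varepsilon\le1/250$ and $0<\sigma^2\le1/8$,

$$Q(\beta,\varepsilon,\sigma)=\Theta\left(\frac1{\beta^2\varepsilon^2\sigma^2}+\frac{\log(1/\varepsilon)}{\beta\varepsilon^2}\right).$$

*Proof:* For the upper bound, stop the tuner of Theorem 2 when it exceeds its query bound with $U^*$ replaced by $\sigma^2/2$, and use (3). The lower bound is Theorem 3. ■

## IV. An Optimal Tuner

In this section, we first express the slope of the objective through averages along walks. We then estimate it cheaply and use it to search for α. Since $\bar f$ is unknown, we work with an arbitrary $\varphi$ satisfying $|\varphi|\le1$, and write $\tilde U=U_\varphi$ and $\tilde W=W_\varphi$.

### A. Walk Averages and the Slope

We run the MHRW in continuous time, taking steps at the points of a rate-one Poisson process. A trajectory $(X_s)$ of duration $t$ then costs $t$ queries on average. For a uniform start, put

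$$m(t)=\mathbb E\left[\left(\frac1t\int_0^t\varphi(X_s)\,ds\right)^2\right].$$

Fix $\alpha\in(0,1)$, and set $\theta=(1-\alpha)/(\alpha\beta)$ and $A=\alpha\beta\tilde U(\alpha)$. Note that $\theta A\le\tilde U(\alpha)$.

A *leg* is a trajectory of duration $\theta\Gamma$, where Γ is independent of the walk and has density $te^{-t}$ on $(0,\infty)$. Let $Y$ be the time average of φ along the leg. A *$k$-bundle* consists of a uniform root and $k$ legs started there, independent given the root. Let $Z_k$ be the mean of its $k$ leg averages.

**Lemma 1:** We have $m(t)\le2A(1+\theta/t)$. For a leg with a uniform root,

$$\mathbb E[\Gamma Y^2]=2A,\qquad \mathbb E[Y^2]\le4A,\qquad \mathbb E[\Gamma^2Y^2]\le16A. \tag{4}$$

If $Z_k'$ is computed from $k$ further legs with the same root, then

$$\mathbb E[Z_kZ_k']=\alpha^2\beta\tilde W(\alpha),\qquad \mathbb E[Z_k^2]\le\alpha^2\beta\tilde W(\alpha)+4A/k. \tag{5}$$

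*Proof:* See Appendix A. ■

By (1), the two exact identities in Lemma 1 determine $\tilde U'$. To control the noise we will use about $1/\alpha$ legs. For small α, such a bundle costs about $1/(\alpha^2\beta)$ queries, so we can afford to complete it only rarely.

### B. Size-Biased Doubling

Let $\mathbb P$ be a probability law and $0\le w\le1$. A procedure that may fail *samples $w\,d\mathbb P$* if it returns an element of each measurable set $B$ with probability $\int_Bw\,d\mathbb P$.

**Lemma 2:** Let $(\omega_1,\omega_2)$ have law $\mathbb Q$, with both marginals equal to $\mathbb P$. Let $|y|\le1$ and $y_i=y(\omega_i)$. Take the output of a procedure that samples $y^2d\mathbb P$, place it in a uniformly chosen coordinate, and draw the other coordinate from its conditional law. Keep the pair with probability

$$\frac{(y_1+y_2)^2}{2(y_1^2+y_2^2)},$$

and fail otherwise. This procedure samples $\big(\frac{y_1+y_2}2\big)^2d\mathbb Q$.

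*Proof:* Given that coordinate $i$ is chosen, the completed pair has sub-probability law $y_i^2\,d\mathbb Q$. Averaging over $i$ gives $\frac12(y_1^2+y_2^2)\,d\mathbb Q$. Multiplying by the stated probability, which is at most one, proves the claim. ■

Our slope estimator has three stages and stops at the first failure. Initially $R_1=R_2=0$.

1. *Grow one leg.* Draw Γ, and let $h\ge0$ be the least integer with $t_0=2^{-h}\theta\Gamma\le1/\beta$. Run a trajectory of duration $t_0$ from a uniform node, and keep it with probability equal to its squared average. Double its duration $h$ times by Lemma 2, where the pair consists of the two halves of a stationary trajectory. On success, set $R_1=\Gamma/2$.
2. *Grow a bundle.* Let $K$ be the power of two in $[1/\alpha,2/\alpha)$. Double the number of legs by Lemma 2 until there are $K$. Here the pair consists of two bundles with a common root.
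3. *Compare.* Draw $K$ more legs from the root, and set $R_2=2Z_KZ_K'/(Z_K^2+Z_K'^2)$.

The conditional laws in Stage 1 can be simulated. A second half is a walk from the last node of the first half. By reversibility, a first half is a walk from the initial node of the second half, read backwards. The output is

$$\Delta=\frac{\alpha R_1-R_2}{\alpha^2(1-\alpha)\beta}.$$

**Proposition 1:** With $\tilde U$ and $\tilde W$ evaluated at α,

$$\mathbb E[\Delta]=\tilde U'(\alpha),\qquad \mathbb E[\Delta^2]\le\frac{16\tilde U+2\tilde W}{\beta\alpha^2(1-\alpha)^2}.$$

The expected number of queries is $O\big(1/\beta+\tilde W+\tilde U\log(2/\alpha)\big)$.

*Proof:* By Lemma 2, applied conditionally on Γ, Stage 1 samples the law of a 1-bundle weighted by $Y^2$. Hence (4) gives $\mathbb ER_1=A$ and $\mathbb ER_1^2\le4A$.

Stage 2 samples the law of a $K$-bundle weighted by $Z_K^2$. Under the unweighted law, $Z_K$ and $Z_K'$ are exchangeable, so with $0/0=0$,

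$$\mathbb ER_2=\mathbb E\left[Z_K^2\,\frac{2Z_KZ_K'}{Z_K^2+Z_K'^2}\right]=\mathbb E[Z_KZ_K']=\alpha^2\beta\tilde W.$$

Unbiasedness now follows from (1). Since $|R_2|\le1$, we have $\mathbb ER_2^2\le\mathbb EZ_K^2\le\alpha^2\beta\tilde W+4\alpha A$. Therefore

$$\mathbb E(\alpha R_1-R_2)^2\le8\alpha^2A+2\alpha^2\beta\tilde W+8\alpha A\le\alpha^2\beta(16\tilde U+2\tilde W).$$

It remains to bound the cost. The initial node and trajectory cost at most $2/\beta$ on average. Given Γ, an extension from duration $t\le\theta\Gamma$ to $2t$ is attempted with probability $m(t)$. Its expected cost is

$$t\,m(t)\le2A(t+\theta)\le2\tilde U(1+\Gamma).$$

There are $h\le\log_2(2/\alpha)+\Gamma$ possible extensions, which contribute $O(\tilde U\log(2/\alpha))$ in total. A leg costs $2\theta$ on average, so by (5) Stages 2 and 3 cost

$$\sum_{k=1,2,4,\dots,K}2\theta k\,\mathbb EZ_k^2\le8\tilde W+8\tilde U\log_2(4/\alpha).\qquad ■$$

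### C. Searching for the Jump Probability

**Theorem 2:** Let $0<\beta,\varepsilon\le1$. There is a tuner, given only β and ε, with the following guarantee for every connected $\mathcal G$ and nonconstant $f:\mathcal N\to[0,1]$. With probability at least $2/3$, it returns an ε-optimal $\hat\alpha$ and uses

$$O\left(\frac1{\beta^2\varepsilon^2U^*}+\frac{\log(2/\varepsilon)}{\beta\varepsilon^2}\right)$$

queries.

*Proof:* Put $\delta=\varepsilon/12$, and let $C$ be a large absolute constant. Each step is analyzed given that the earlier steps succeeded.

*Step 1: Centering.* Let $\hat f\in[0,1]$ be the mean of the averages of $f$ over $\lceil C/\delta^2\rceil$ legs with $\alpha=1/2$ and independent uniform roots. Put $\xi=\hat f-\bar f$. By (3) and by (4) applied to $f-\bar f$, we have $\mathbb E\xi^2\le4\beta U^*\delta^2/C$. Thus $\xi^2\le\delta^2\beta U^*$, except with probability $4/C$.

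From now on $\varphi=f-\hat f$, so that

$$\tilde U(\alpha)=U(\alpha)+\frac{\xi^2}{\alpha\beta}.$$

Let $\alpha^*$ minimize $U$, and put $U_0=\tilde U(1/2)$. Evaluating at $(1-\delta)\alpha^*+\delta$ and using (2) and (3), we obtain

$$\inf\tilde U\le\frac{U^*}{1-\delta}+\delta U^*\le(1+3\delta)U^*,\qquad U^*\le U_0\le3U^*. \tag{6}$$

*Step 2: Finding the scale.* Draw independent copies of $\Gamma Y^2/2$ from complete legs with $\alpha=1/2$, until their sum reaches $C$. Let $N_0$ be the number drawn. Each copy has mean $A=\beta U_0/2\le1$. Its second moment is at most $4A$, by (4) and $|Y|\le1$. Chebyshev's inequality gives $C/(2A)\le N_0\le3C/A$, except with probability $16/C$. Thus

$$\hat U:=\frac{C}{\beta N_0}\in[U_0/6,\;U_0].$$

*Step 3: Finding an interval.* Call α *safe* if $\tilde U(\alpha)\le2U_0$ and $\tilde W(\alpha)\le4U_0$. At a safe point, Proposition 1 gives

$$\mathbb E\Delta^2\le\frac{160\,U_0}{\beta\min\{\alpha,1-\alpha\}^2}. \tag{7}$$

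The point $1/2$ is safe by (1). For $a\le1/4$, there are two further cases.

- If $\tilde U'(2a)>0$, then $\tilde W(2a)\le\tilde U(2a)\le U_0$ by (1) and convexity. By (2), all of $[a,2a]$ is safe.
- If $\tilde U'(1-2a)<0$, then $\tilde U(1-2a)\le U_0$. By (2) and $\tilde W\le\tilde U/\alpha$, all of $[1-2a,1-a]$ is safe.

Let $J=\lceil\log_2(1/\delta)\rceil$ and start with $a=1/2$. In round $j=1,\dots,J$, let $\bar\Delta$ be the mean of $\lceil C2^{J+j}/(\beta\hat U)\rceil$ independent slope estimates at $a$. Halve $a$ if $a\bar\Delta>2^{-j}\hat U$.

Call the round *accurate* if $a|\bar\Delta-\tilde U'(a)|\le2^{-j}\hat U$. We claim that after $j$ accurate rounds,

$$a\tilde U'(a)\le2^{1-j}U_0,\qquad\text{and either }a=1/2\text{ or }\tilde U'(2a)>0. \tag{8}$$

For $j=0$, this follows from (1). If round $j$ leaves $a$ unchanged, accuracy gives the first inequality. If it halves $a$, accuracy shows that the slope at the old point is positive. By convexity, the new value of $a\tilde U'(a)$ is at most half the old one. This proves (8).

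All tested points are therefore safe, up to and including the first inaccurate round. By (7) and Chebyshev's inequality, round $j$ is the first inaccurate one with probability at most $960\cdot2^{j-J}/C$. These probabilities sum to at most $1920/C$.

Run the mirror procedure as well, with a variable $a'$ and the estimates $-\Delta$ at $1-a'$. By convexity, at most one of $a,a'$ moves. Set

$$\mathcal I=\begin{cases}[a,2a]&\text{if }a<1/2,\\ [1-2a',1-a']&\text{if }a'<1/2,\\ \{1/2\}&\text{otherwise.}\end{cases}$$

Every point of $\mathcal I$ is safe and at least $\delta/4$. By (8) and the tangent inequality, $\tilde U(\alpha)\ge\tilde U(a)-2\delta U_0$ for $\alpha<a$. The mirror bound holds for $\alpha>1-a'$. The slope signs place a minimizer over $[a,1-a']$ in $\mathcal I$. Hence

$$\min_{\mathcal I}\tilde U\le\inf\tilde U+2\delta U_0. \tag{9}$$

*Step 4: Optimizing in the interval.* If $\mathcal I$ is a point, return it. Otherwise let $\ell$ be its length, and put $N=\lceil C/(\beta\hat U\delta^2)\rceil$ and $\gamma=\ell^2\sqrt{\beta/(\hat UN)}$. Starting in $\mathcal I$, let $\alpha_{k+1}$ be the projection of $\alpha_k-\gamma\Delta_k$ on $\mathcal I$, where $\Delta_k$ is a fresh estimate at $\alpha_k$. Return the mean $\hat\alpha$ of $\alpha_1,\dots,\alpha_N$.

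For a minimizer $\alpha^\circ$ over $\mathcal I$,

$$(\alpha_{k+1}-\alpha^\circ)^2\le(\alpha_k-\alpha^\circ)^2-2\gamma\Delta_k(\alpha_k-\alpha^\circ)+\gamma^2\Delta_k^2.$$

Sum over $k$ and take expectations. Since $\min\{\alpha,1-\alpha\}\ge\ell$ on $\mathcal I$, convexity and (7) give

$$\mathbb E\tilde U(\hat\alpha)-\min_{\mathcal I}\tilde U\le\frac{\ell^2}{2\gamma N}+\frac{80\gamma U_0}{\beta\ell^2}\le\frac{81\,\delta U_0}{\sqrt C}.$$

So the excess is at most $\delta U_0$, except with probability $81/\sqrt C$. Together with (6) and (9), this yields

$$U(\hat\alpha)\le\tilde U(\hat\alpha)\le(1+3\delta)U^*+3\delta U_0\le(1+\varepsilon)U^*.$$

*Cost.* Choose $C$ so that the failure probabilities total at most $1/6$, and count the queries made up to the first failure. Steps 1 and 2 cost $O(1/(\beta\delta^2)+1/(\beta^2U^*))$ in expectation. Steps 3 and 4 use $O(1/(\beta U^*\delta^2))$ slope estimates, all at safe points $\alpha\ge\delta/4$. By Proposition 1, each has expected cost $O(1/\beta+U^*\log(1/\delta))$. By Markov's inequality, the count exceeds six times its mean with probability at most $1/6$. ■

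## V. Lower Bounds

We now construct instances whose good jump probabilities are far apart, but which look alike to a tuner with $q$ queries.

### A. Hard Instances

A *block* is a connected regular graph made of one or two *cells* of $b$ nodes each. In a two-cell block, every node has the same number of neighbors in the other cell. We require the simple random walk on a block to have norm at most $1/10$ on functions that sum to zero on each cell. One-cell blocks with a fixed degree $d$ and arbitrarily large $b$ exist, since they are expanders [15].

Take $b$ copies of a block, and join consecutive copies by paths with $q+1$ edges, attached at one node of each copy. Set $f=0$ on the interior nodes of these paths. Each block independently receives *biases* for its cells from a fixed finite distribution. Given the biases, each node of a cell receives an independent label $f\in\{0,1\}$ whose mean is the bias of that cell.

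If $\mathsf p$ is the bias of a random cell, put

$$\nu=\mathrm{Var}(\mathsf p),\qquad\tau=\mathbb E[\mathsf p(1-\mathsf p)].$$

In all our examples, $\tau>0$, and on each block the function $\mathsf p-\mathbb E\mathsf p$ lies in an eigenspace of the random-walk Laplacian whose eigenvalue tends to a common number $x$. For one-cell blocks, $x=0$. Limits are taken as $b\to\infty$, with all other parameters fixed.

**Lemma 3:** There are measures $\mu_1$ of mass τ on $[0.9,1.1]$, depending on $b$ and the labels, with the following property. For each fixed $\alpha\in(0,1]$, in probability,

$$\mathrm{Var}(f)\to\nu+\tau,\qquad U(\alpha)=\frac{\nu}{D_\alpha(x)}+H(\alpha)+o(1),\qquad H(\alpha):=\int\frac{d\mu_1}{D_\alpha}.$$

*Proof:* See Appendix B. ■

**Lemma 4:** Let $\beta\le1/2$ and $\varepsilon\le1/250$. The following hold with probability tending to one.

(a) If $\nu/D_\varepsilon(x)\le\varepsilon\tau/4$, every ε-optimal α is less than $4\varepsilon$.

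(b) If $x=0$ and $\nu\ge100\beta\varepsilon^2\tau$, every ε-optimal α is greater than $4\varepsilon$.

*Proof:* (a) For $y\in[0.9,1.1]$,

$$\frac{D_\varepsilon(y)}{D_{4\varepsilon}(y)}\ge1+3\varepsilon\,\frac{y-\beta}{y}\ge1+\frac43\varepsilon.$$

Also $H(\varepsilon)\ge\tau/1.1$. Up to $o(1)$, we thus have $U(4\varepsilon)\ge(1+\frac43\varepsilon)H(\varepsilon)$ and $(1+\varepsilon)U(\varepsilon)\le(1+1.28\varepsilon)H(\varepsilon)$. Hence $U(4\varepsilon)>(1+\varepsilon)U(\varepsilon)$, and convexity excludes all $\alpha\ge4\varepsilon$.

(b) By (2), $(1+\varepsilon)H(8\varepsilon)-H(4\varepsilon)\le6\varepsilon H(4\varepsilon)\le7\varepsilon\tau$. On the other hand,

$$\frac{\nu}{4\varepsilon\beta}-\frac{(1+\varepsilon)\nu}{8\varepsilon\beta}\ge\frac{\nu}{10\varepsilon\beta}\ge10\varepsilon\tau.$$

Hence $U(4\varepsilon)>(1+\varepsilon)U(8\varepsilon)$, and convexity excludes all $\alpha\le4\varepsilon$. ■

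We stop the tuner if a jump lands inside a connecting path, an event of probability $o(1)$. Every visited block is then first entered by a jump, since the paths are too long to cross.

Consider two label laws on the same graph, one of type (a) and one of type (b), both with $\nu+\tau>\sigma^2$. A valid tuner distinguishes them by comparing $\hat\alpha$ with $4\varepsilon$. For large $b$, the two laws of its transcript therefore satisfy

$$\text{total variation distance}\ \ge\ 1/4. \tag{10}$$

### B. Arbitrary Tuners

**Theorem 3:** In the parameter range of Theorem 1,

$$Q(\beta,\varepsilon,\sigma)=\Omega\left(\frac1{\beta^2\varepsilon^2\sigma^2}+\frac{\log(1/\varepsilon)}{\beta\varepsilon^2}\right).$$

This holds even for $\{0,1\}$-valued $f$ on graphs whose degrees are bounded by an absolute constant.

*Proof:* Use one-cell blocks, so that all degrees are at most $d+2$. We prove the two terms separately.

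*First term.* Let $p=2\sigma^2\le1/4$. Under the null law, all biases equal $p$. This law is of type (a). Under the alternative, a block is *special* with probability $r\le2p$, and its bias is then $p+1/2$ instead of $p$. In this case

$$\nu=r(1-r)/4\ge r/8,\qquad\tau\le p+r/2\le2p. \tag{11}$$

Both laws have $\nu+\tau\ge p(1-p)>\sigma^2$. The choice $r=2000\beta\varepsilon^2p$ makes the alternative of type (b).

Couple the labels so that they agree outside special blocks. The null run is independent of the special marks and visits at most $\beta q$ blocks on average. So the transcripts differ with probability at most $\beta qr$. By (10),

$$q\ge\frac1{4\beta r}, \tag{12}$$

which gives the first term.

*Second term.* Under the null law $\mathbb P_0$, all biases equal $1/2$. Put

$$\zeta=200\beta\varepsilon^2\le\varepsilon,\qquad J=\lfloor\log_{16}(1/\varepsilon)\rfloor\ge1.$$

For $1\le j\le J$, the law $\mathbb P_j$ gives a block bias $(1+2^{-j})/2$ with probability $r_j=4^j\zeta$, and bias $1/2$ otherwise. Since $16^J\le1/\zeta$, we have $r_j\le\sqrt\zeta\le1/10$ and $\sum_jr_j^2\le\frac{16}{15}\zeta$.

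Each $\mathbb P_j$ has $\nu\ge\zeta/8$, $\tau\le1/4$ and $\nu+\tau>1/8$, so it is of type (b). Let $\mathrm{KL}_j$ be the relative entropy of the transcript law under $\mathbb P_0$ with respect to that under $\mathbb P_j$. By (10) and Pinsker's inequality,

$$\sum_{j=1}^J\mathrm{KL}_j\ge J/8. \tag{13}$$

We next bound this sum from above. Number the blocks $i=1,\dots,q$ in order of discovery, giving unused indices no observations. Let $S_i$ be the running sum of $2f-1$ over the distinct nodes queried in block $i$, and let $S_i^*$ be the maximum of $|S_i|$ over time. Define, over the same nodes,

$$M_{ij}=\prod\big(1+2^{-j}(2f-1)\big)\le\exp(2^{-j}S_i).$$

Under $\mathbb P_0$, both $S_i$ and $M_{ij}$ are martingales in the total number of queries, however the tuner interleaves the blocks.

The final likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ is $\prod_i(1-r_j+r_jM_{ij})$. Put $\psi(z)=z-\ln(1+z)$. Since $\mathbb E_0M_{ij}=1$,

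$$\mathrm{KL}_j=\sum_i\mathbb E_0\,\psi\big(r_j(M_{ij}-1)\big).$$

We have $\psi(z)\le z^2$ for $z\ge-1/2$, and $\psi(z)\le z$ for $z\ge0$. Each summand is therefore at most

$$3r_j^2+r_j\,\mathbb E_0\big[M_{ij}\mathbf 1\{M_{ij}>e\}\big].$$

When $M_{ij}$ first exceeds $e$, it is at most $3e/2<5$, and at that time $S_i>2^j$. Optional stopping bounds the last expectation by $5\,\mathbb P_0(S_i^*>2^j)$.

Finally, $\sum_j4^j\mathbf 1\{S_i^*>2^j\}\le\frac43(S_i^*)^2$. The final value of $\mathbb E_0S_i^2$ is the expected number of distinct nodes queried in block $i$, so Doob's inequality gives $\sum_i\mathbb E_0(S_i^*)^2\le4q$. Therefore

$$\sum_{j=1}^J\mathrm{KL}_j\le3q\sum_jr_j^2+5\zeta\cdot\frac43\cdot4q\le30\,\zeta q.$$

With (13), this gives $q\ge J/(240\zeta)$, which is the second term. ■

The two terms have different causes. The first is the cost of landing in a small isolated region where $f$ is unusual. The second arises because the same variance can come from a few strongly biased regions or many weakly biased ones, and each scale needs its own queries.

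### C. Discussion on Two Special Cases

By (3), the choice $\alpha=1/2$ is 1-optimal without any queries. The next result shows that every fixed improvement on this factor of two already has quadratic cost.

**Proposition 2:** If $0<\varepsilon<1$, $\sigma^2\le1/8$ and $\beta\le(1-\varepsilon)^2/256$, then

$$Q(\beta,\varepsilon,\sigma)\ge\frac{(1-\varepsilon)^2}{4096\,\beta^2\sigma^2}.$$

*Proof:* Let $\eta=(1-\varepsilon)/4$, so that $\kappa:=2(1-\eta)/(1+\eta)>1+\varepsilon$. Use the first pair of laws in the proof of Theorem 3, now with $r=32\beta p/\eta^2\le2p$.

Under the null law, $\nu=0$ and $D_\eta(y)/D_{1/2}(y)\ge\kappa$ on $[0.9,1.1]$. Thus $U(1/2)\ge\kappa U(\eta)-o(1)$.

Under the alternative, (11) gives $H(1-\eta)\le\tau/(0.9\eta)\le\eta\nu/\beta$. Up to $o(1)$, we then have $U(1-\eta)\le2\nu/(\kappa\beta)$ and $U(1/2)\ge2\nu/\beta$.

By convexity, the ε-optimal values under the two laws lie on opposite sides of $1/2$, with probability tending to one. So (10) and (12) apply. ■

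The second case is the direct use of convex optimization. A *pilot-run tuner* works in rounds. In each round it chooses α and a length $t$, using everything seen in earlier rounds. It then receives a fresh uniform node, at a cost of only one query, and observes $t$ steps of $P_\alpha$. This class includes every optimizer that estimates $v$ from independent runs of preset lengths.

**Proposition 3:** Let $\beta\le1/2$ and $\varepsilon\le1/2500$. A pilot-run tuner that is ε-optimal with probability at least $2/3$ on every instance with $\mathrm{Var}(f)\ge1/8$ needs $\Omega(1/(\beta^2\varepsilon^3))$ queries.

*Proof:* Put $r=100\beta\varepsilon^2$ and $x_0=500\beta\varepsilon\le1/10$. A block consists of two $b$-cliques joined by a regular bipartite graph of degree $k=\lfloor bx_0/(2-x_0)\rfloor$. The probability of proposing a crossing edge tends to $x_0/2$. On functions with zero sum in each cell, the walk has norm at most $(1+k)/(b-1+k)\to x_0/2$, so this is a valid block for large $b$.

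A block has biases $(1/2,1/2)$ unless it is special, which happens with probability $r$. Under the first law, a special block has biases $(0,1)$ or $(1,0)$ with equal probability. Under the second, it has $(0,0)$ or $(1,1)$ with equal probability. Both laws have $\nu=r/4$ and $\tau=(1-r)/4$. The first has $x=x_0$ and is of type (a). The second has $x=0$ and is of type (b).

Except with probability $o(1)$, every start and successful jump enters a new block. The cell first entered has the same label law in both models. We can therefore couple the transcripts until a crossing edge is proposed in a special block.

Given the earlier rounds, the length and route of a run are independent of the marks of its new blocks. So each step makes such a proposal with probability at most $rx_0$. The total variation distance is at most $qrx_0+o(1)$, and (10) gives $q=\Omega(1/(rx_0))$. ■

The tuner of Theorem 2 is not subject to this bound, because it decides whether to extend a walk after seeing the values along it.

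## VI. Conclusion

We have determined, up to an absolute constant, the worst-case cost of choosing the jump probability in hybrid graph sampling. A factor of two is free. Improving on it in a sparse ID space costs the square of the price of a jump, and fine tuning also incurs a logarithmic term. Size-biased doubling attains the optimal cost, while independent pilot runs do not.

Our lower bounds concern the choice of α, rather than the estimation of $\bar f$ by other means. They use arbitrary binary attributes on graphs much larger than the query budget, and Proposition 3 also uses large degrees. We have not optimized the constants or run simulations. Whether tuning is cheaper for particular topological properties, such as the degree distribution, remains open.

## References

[1] X. Xu, C.-H. Lee, and D. Y. Eun, "A general framework of hybrid graph sampling for complex network analysis," in *IEEE INFOCOM*, 2014.

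[2] K. Avrachenkov, B. Ribeiro, and D. Towsley, "Improving random walk estimation accuracy with uniform restarts," in *WAW*, 2010.

[3] K. Avrachenkov and I. Bogdanov, "Analysis of relaxation time in random walk with jumps," arXiv:1805.03260, 2018.

[4] F. Murai, B. Ribeiro, D. Towsley, and P. Wang, "Characterizing directed and undirected networks via multidimensional walks with jumps," arXiv:1703.08252, 2017.

[5] X. Xu, C.-H. Lee, and D. Y. Eun, "Challenging the limits: Sampling online social networks with cost constraints," in *IEEE INFOCOM*, 2017.

[6] F. Chierichetti and S. Haddadan, "On the complexity of sampling vertices uniformly from a graph," arXiv:1710.08815, 2017.

[7] O. Ben-Eliezer, T. Eden, J. Oren, and D. Fotakis, "Sampling multiple nodes in large networks: Beyond random walks," arXiv:2110.13324, 2021.

[8] D. Hsu, A. Kontorovich, D. A. Levin, Y. Peres, C. Szepesvári, and G. Wolfer, "Mixing time estimation in reversible Markov chains from a single sample path," *Annals of Applied Probability*, vol. 29, 2019.

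[9] R. M. Karp, M. Luby, and N. Madras, "Monte-Carlo approximation algorithms for enumeration problems," *Journal of Algorithms*, vol. 10, 1989.

[10] L. Goldstein and Y. Rinott, "Multivariate normal approximations by Stein's method and size bias couplings," *Journal of Applied Probability*, vol. 33, 1996.

[11] R. M. Neal, "Slice sampling," *Annals of Statistics*, vol. 31, 2003.

[12] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM Journal on Optimization*, vol. 19, 2009.

[13] K. Jamieson, D. Haas, and B. Recht, "The power of adaptivity in identifying statistical alternatives," in *NIPS*, 2016.

[14] O. Goldreich, *Introduction to Property Testing*. Cambridge University Press, 2017.

[15] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

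## Appendix

### A. Proof of Lemma 1

Write $\mu=\mu_\varphi$. Since $1+\theta x=D_\alpha(x)/(\alpha\beta)$,

$$\int\frac{d\mu(x)}{1+\theta x}=A,\qquad\int\frac{d\mu(x)}{(1+\theta x)^2}=\alpha^2\beta\tilde W(\alpha).$$

The walk has semigroup $e^{-sL}$, so

$$m(t)=\int\frac2{t^2}\int_0^t(t-s)e^{-sx}\,ds\,d\mu(x). \tag{14}$$

With $z=tx$, the integrand of the outer integral is $2(z-1+e^{-z})/z^2$, read as 1 at $z=0$. It is at most $2/(1+z)$, because $(1+z)e^{-z}\le1$. As $1+\theta x\le(1+\theta/t)(1+tx)$, we get $m(t)\le2A(1+\theta/t)$.

We have $\mathbb E[Y^2\mid\Gamma]=m(\theta\Gamma)$, together with $\mathbb E\Gamma^{-1}=1$, $\mathbb E\Gamma=2$ and $\mathbb E\Gamma^2=6$. These give the two inequalities in (4). By (14),

$$\mathbb E[\Gamma Y^2]=2\int\int_0^\infty e^{-t}\int_0^t(t-s)e^{-\theta xs}\,ds\,dt\,d\mu(x)=2A.$$

The conditional mean of $Y$ given the root is the function

$$g=\int_0^\infty e^{-t}\int_0^te^{-\theta sL}\varphi\,ds\,dt=(I+\theta L)^{-1}\varphi,$$

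and $\|g\|^2=\alpha^2\beta\tilde W(\alpha)$. Since the legs are independent given the root, $\mathbb E[Z_kZ_k']=\|g\|^2$ and $\mathbb EZ_k^2\le\|g\|^2+\mathbb EY^2/k$. This proves (5). ■

### B. Proof of Lemma 3

Let $P^\circ$ be the simple random walk on the disjoint blocks, extended by the identity on the interior path nodes. Off the diagonal, $P$ and $P^\circ$ differ only in the rows and columns of path nodes and attachment nodes. Both matrices are symmetric and stochastic, so

$$\frac1n\sum_{i,j}|P(i,j)-P^\circ(i,j)|=O((q+1)/b).$$

Put $R=D_\alpha(I-P)^{-1}$ and $R^\circ=D_\alpha(I-P^\circ)^{-1}$. Each is a symmetric stochastic matrix multiplied by $1/(\alpha\beta)$. For $\varphi=f-\bar f$, the resolvent identity gives

$$|\langle\varphi,(R-R^\circ)\varphi\rangle|=(1-\alpha)\,|\langle R\varphi,(P-P^\circ)R^\circ\varphi\rangle|=O\left(\frac{q+1}{b\alpha^2\beta^2}\right).$$

Since $U(\alpha)=\langle\varphi,R\varphi\rangle$, it suffices to evaluate $\langle\varphi,R^\circ\varphi\rangle$. Decompose φ into three parts, which lie in orthogonal invariant subspaces of $P^\circ$.

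- The part on the interior path nodes has norm $o(1)$.
- The part that is constant on cells differs from $\mathsf p-\mathbb E\mathsf p$ by $o(1)$ in norm, and its squared norm tends to ν. Both statements hold in probability, by the law of large numbers. Its contribution is $\nu/D_\alpha(x)+o(1)$.
- The part with zero sum on each cell has squared norm tending to τ in probability. By the definition of a block, its spectral measure for $I-P^\circ$ is supported on $[0.9,1.1]$.

Rescaling the last measure to have mass τ gives $\mu_1$. Adding the three contributions proves the formula for $U(\alpha)$, and adding the three squared norms gives $\mathrm{Var}(f)\to\nu+\tau$. ■
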